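\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Belief Tracking on Random Boards:\\
Dichotomies for Completeness and Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Belief tracking is intractable in the worst case even for bounded causal
width, yet beam tracking, a fast local consistency algorithm, does well on
random boards. We ask when randomness of the hidden state yields a guarantee.
We consider static, independent and identically distributed variables on a
grid, and a finite set of sensors, including a single-cell probe, that can be
applied adaptively to any cells within a constant range. A tracker must be
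accurate on average over boards and cells, for every policy. We obtain two
classifications. First, for \emph{logical} beliefs over any finite domain, the
boundaries are those of worst-case constraint satisfaction. Either a fixed
level of beam tracking is exact, or every fixed level errs on a constant
fraction of the cells. Either some polynomial-time tracker is exact, or all of
them err on a constant fraction unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
Second, for Boolean variables and noiseless sensors, and assuming one-way
functions, \emph{probabilities} can be approximated in polynomial time for
exactly three classes of sensors and priors. One class consists of the
attractive sensors, for which decoupled beams of side $L$ have error
$O(L^{-1/2})$. The negative results use specially designed policies and a
sufficiently large constant range.
\end{abstract}

\section{Introduction}

An agent that plans with sensing must work out what its observations say about
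the hidden state. Bonet and Geffner [2013; 2014] split this task over small
sets of variables called \emph{beams}, whose size is measured by the
\emph{causal width}. Making the beams globally consistent is complete for a
broad class of problems, but expensive. Making them locally consistent gives
\emph{beam tracking}, which is fast, incomplete, and very effective on random
instances of Minesweeper, Battleship and Wumpus. Beams are also used to
estimate the probability of each value [Bonet and Geffner, 2016].

The theory and the experiments concern different things. Hardness proofs for
Minesweeper [Kaye, 2000; Scott et al., 2011] use boards that chance would
almost never produce, and they concern a single difficult inference. They leave
open that a fast tracker could be right about nearly all cells of nearly all
boards. There is some support for this hope. El Alaoui and Montanari [2019]
prove that local inference is asymptotically optimal on grids when the
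observed pairs of cells are fixed in advance and a small random fraction of the
cells is revealed. Work on random Minesweeper has identified phase transitions
for that particular game [Dempsey and Guinn, 2020; Louf, 2025]. We know of no
general account for an agent that chooses its observations as it goes.

In this work, we determine which sensors admit such a guarantee for all
policies and all constant sensing ranges, when the variables are static and can
be probed. For logical beliefs, we show that a random state, a planar board and
a tolerance for errors, taken together, make no hard set of sensors easy. The
dichotomies of Bulatov [2017] and Zhuk [2020], and of Barto and Kozik [2014],
continue to mark the limits of efficient tracking (unless
$\mathrm{NP}\subseteq\mathrm{BPP}$) and of beam tracking. For probabilities, we
classify the noiseless Boolean sensors, assuming one-way functions. The
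positive side includes an error bound for decoupled beams with attractive
sensors. Unlike the bound of Boyen and Koller [1998], it needs no mixing.

The obstacle in the lower bounds is that a reduction cannot choose its
constraints. It chooses a sensor, the board chooses the outcome, and an unwanted
outcome may reveal the variables involved. Suitably designed local functions of
random inputs are believed to be hard to invert [Goldreich, 2000], even on grids
[Applebaum et al., 2010], but here the sensors are given to us. We arrange that
every risky observation involves only disposable variables. This adapts the
masking method of Beaver [1991] and the use of gate teleportation and
percolation in optical quantum computing [Gottesman and Chuang, 1999; Knill et
al., 2001; Kieling et al., 2007].

We begin with the model and the two classifications, and then prove the error
bound. The sections that follow develop the lower bounds, and we close with
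examples.

\section{Planning with Sensing on Random Boards}

We describe the model first, and then the facts about constraints that we use.

\subsection{Model}

A \emph{board} assigns a value from a finite set $D$ to each of the $n=N^2$
cells of an $N\times N$ grid. The values are hidden and static. They are drawn
independently from a prior $\pi$ with positive rational probabilities.

A \emph{sensor} of arity $r$ has finitely many outcomes $o$, with rational
likelihoods $\ell(o\,|\,u)$ for $u\in D^r$. It is \emph{noiseless} if all
likelihoods are 0 or 1. The \emph{probe} is the sensor that returns the value of
one cell. A \emph{language} $\Gamma$ is a finite set of sensors that contains
the probe. Its \emph{relations} are the sets $\{u:\ell(o\,|\,u)>0\}$.

A \emph{reading} of range $\rho$ applies a sensor to a tuple of cells, not
necessarily distinct, at pairwise maximum-norm distance at most $\rho$. Outcomes
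are independent given the board. A \emph{policy} of range $\rho$ chooses each
such reading from the earlier readings and outcomes, possibly at random, and
stops after a bounded number of steps. The resulting record $\tau$ is the
\emph{execution}. The \emph{belief} $b_\tau$ is the set of boards consistent
with $\tau$, and $\mu_\tau$ is the posterior distribution on it.

With one observable variable for each sensor and tuple, these problems are
causally decomposable in the sense of Bonet and Geffner [2013], and their causal
width is at most the largest arity in $\Gamma$.

\subsection{Languages and Local Consistency}

An execution is an instance of $\mathrm{CSP}(\Gamma)$, the constraint
satisfaction problem over the relations of $\Gamma$. We consider beam tracking
with beams of any given size. Below, $\Pi$ denotes projection and $\bowtie$
denotes join.

\begin{definition}
\emph{Level-$k$ beam tracking} keeps a table $b_S$ for every set $S$ of at most
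$k$ cells. The table starts with the assignments to $S$ that satisfy all
readings within $S$. The updates $b_S:=\Pi_S(b_S\bowtie b_{S'})$ are then
applied until no table changes.
\end{definition}

When $k$ is at least the largest arity, this is at least as strong as ordinary
beam tracking. A language has \emph{bounded width} if, for some such $k$, every
instance of $\mathrm{CSP}(\Gamma)$ whose tables remain non-empty has a solution.
This standard notion should not be confused with the width of a planning
problem. A language is \emph{Taylor} if its relations are closed under an
operation $f$ of arity at least 3 with
$f(y,x,\ldots,x)=f(x,y,x,\ldots,x)=\cdots=f(x,\ldots,x,y)$. Languages of bounded
width are Taylor.

A relation is \emph{definable} if it is obtained from the relations of $\Gamma$
and equality by conjunction and existential quantification. For $B\subseteq D$,
a map $h:B\to G$ and $R\subseteq G^r$, we write $h^{-1}(R)\subseteq B^r$ for the
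coordinatewise preimage. As the probe supplies all singleton relations, the
following known results apply.

\begin{theorem}[Known results]\label{thm:known}
\begin{enumerate}
\item If $\Gamma$ is Taylor, $\mathrm{CSP}(\Gamma)$ is solvable in polynomial
time \textup{[Bulatov, 2017; Zhuk, 2020]}.
\item If $\Gamma$ is not Taylor, there are $B\subseteq D$ and a surjection
$h:B\to G=\mathbb{Z}_2$ such that $h^{-1}(R)$ is definable for every Boolean
relation $R$ \textup{[Bulatov and Jeavons, 2001; Mar\'oti and McKenzie, 2008]}.
\item If $\Gamma$ does not have bounded width, there are $B\subseteq D$, a
non-trivial finite abelian group $G$ and a surjection $h:B\to G$ such that
$h^{-1}(R)$ is definable whenever $R$ is the solution set of linear equations
with integer coefficients and constants in $G$
\textup{[Barto and Kozik, 2014; Valeriote, 2009; Szendrei, 1992]}.
\end{enumerate}
\end{theorem}

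Parts 2 and 3 are usually stated by saying that the polymorphisms of $\Gamma$
act on a quotient of a subalgebra as projections or as affine maps. The form
above follows because invariant relations are definable [Geiger, 1968].

\section{Belief Tracking with Small Error}

We require a tracker to be accurate only on average.

\begin{definition}
A \emph{logical tracker} maps $\tau$ to a set of values for each cell $X$. Its
\emph{error} under a policy is the expected fraction of cells for which this set
differs from $\Pi_X b_\tau$. For $D=\{0,1\}$, a \emph{probabilistic tracker}
maps $\tau$ to numbers $\hat p_X\in[0,1]$, and its error is
$\frac1n\E\sum_X|\hat p_X-\mu_\tau(X=1)|$.
\end{definition}

Trackers may be randomized, and their running time is measured in $N$ and the
length of $\tau$. Beam tracking is the logical tracker that reports the tables
$b_{\{X\}}$.

\begin{definition}
Fix $\Gamma$ and $\pi$. Tracking of either kind is \emph{approximable} if for
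all $\rho$ and $\epsilon>0$, some polynomial-time tracker has error at most
$\epsilon$ for all large $N$ and all policies of range $\rho$.
\end{definition}

The first classification covers all finite domains, and sensors with or without
noise.

\begin{theorem}\label{thm:logical}
Fix any language $\Gamma$ and prior $\pi$.
\begin{enumerate}
\item If $\Gamma$ has bounded width, some fixed level of beam tracking has error
zero. Otherwise, there are $\rho$ and $\epsilon>0$ such that for all large $N$,
under some policy of range $\rho$, every level $k\le\epsilon N$ has error greater
than $\epsilon$.
\item If $\Gamma$ is Taylor, some polynomial-time logical tracker has error
zero. Otherwise, logical tracking is not approximable unless
$\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

For the second, recall that a Boolean relation is \emph{affine} if it is closed
under $u\oplus v\oplus w$.

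\begin{theorem}\label{thm:prob}
Let $D=\{0,1\}$, let $p=\pi(1)$, and let the sensors of $\Gamma$ be noiseless.
Probabilistic tracking is approximable if
\begin{enumerate}
\item[(a)] all relations of $\Gamma$ are closed under $\wedge$ and $\vee$, or
\item[(b)] all relations are affine and $p=1/2$, or
\item[(c)] all relations are affine and closed under ternary majority.
\end{enumerate}
If one-way functions exist, it is not approximable in any other case.
\end{theorem}

The policies in the lower bounds run in polynomial time and make $O(n)$
readings.

Most of the positive statements are quickly settled. For a Taylor language, we
solve the instance extended with $X=a$, for each $X$ and $a$. Suppose next that
level $k$ decides $\mathrm{CSP}(\Gamma)$, and that level $k+1$ retains the value
$a$ for $X$. Select the rows with $X=a$ in each $b_{S\cup\{X\}}$ and project
them on $S$. This gives non-empty, consistent level-$k$ tables for the extended
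instance, so $a$ is possible. In case (b), the posterior is uniform on an affine
space, and Gaussian elimination gives the marginals. In case (c), each relation
is the conjunction of its binary projections [Baker and Pixley, 1975], and hence
of constants, equalities and disequalities. Each connected component then has at
most two solutions. Case (a) needs a new argument.

\section{Approximation: Tiled Tracking}

Let $D=\{0,\ldots,d\}$. A sensor is \emph{attractive} if
\[
\ell(o\,|\,u\wedge v)\,\ell(o\,|\,u\vee v)\ \ge\ \ell(o\,|\,u)\,\ell(o\,|\,v)
\]
for all $o,u,v$, where $\wedge$ and $\vee$ are coordinatewise minimum and
maximum. This includes case (a), the test ``is $X\le Y$?'', and every noisy
sensor of a single cell. Such sensors can force distant cells to be equal, and
worst-case approximate counting for their relations can be as hard as counting
bipartite independent sets [Dyer et al., 2010]. On random boards, however, a
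very simple decomposition is accurate.

\begin{definition}
\emph{Tiled tracking} cuts the grid into $L\times L$ tiles, truncated at the
border. The beam of a tile consists of the cells within distance $\rho$ of it.
Each reading is assigned to the tile of its first cell. Each beam keeps the
posterior over its cells given its own readings only, and each cell takes its
marginal $\nu_\tau$ from the beam of its tile.
\end{definition}

This is a weighted form of the decoupled algorithm of Bonet and Geffner [2013],
with larger beams. A reading updates one table of size at most
$|D|^{(L+2\rho)^2}$.

\begin{theorem}\label{thm:tiled}
Let all sensors be attractive, let $\alpha=\min_a\pi(a)$, and let $L\ge\rho$.
For every $N$ and every policy of range $\rho$,
\[
\frac1n\,\E\sum_X\sum_{c=1}^d\big|\mu_\tau(X\ge c)-\nu_\tau(X\ge c)\big|
\ \le\ 12\,d\,\sqrt{\frac{\rho\ln(1/\alpha)}{L}}\,.
\]
\end{theorem}

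\begin{proof}
The tracker is exact if $L\ge N$, so let $L<N$. Consider a second model in which
each beam has its own independent copies of its cells, and each reading uses the
copies in its beam. The tracker computes the posterior $\nu_\tau$ of this model.
There are $n$ \emph{home} copies, and
$m\le(4n/L^2)(8\rho L)=32\rho n/L$ further copies. Put $\gamma=m\ln(1/\alpha)$.

Let $P$ and $Q$ be the laws of $\tau$ in the two models, letting the policy stop
on executions where it is undefined. Identify a board with the assignment in
which all copies agree with it. The likelihood of $\tau$, including the choices
of the policy, is then the same in both models, and the prior drops by a factor
of at most $e^{\gamma}$. Hence $P\le e^\gamma Q$ and
$\mu_\tau/\nu_\tau\le e^\gamma Q(\tau)/P(\tau)$. Since $\E_P\ln(Q/P)\le0$,
\begin{equation}\label{eq:kl}
\E_P\,\KL(\mu_\tau\,\|\,\nu_\tau)\le\gamma .
\end{equation}
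Let $Z$ be the sum of the home copies minus its prior mean, and let
$F_\tau(\delta)=\ln\E_{\nu_\tau}e^{\delta Z}$. Averaging $\nu_\tau$ over $Q$
gives the prior. By Hoeffding's lemma,
$\E_Pe^{F_\tau(\delta)}\le e^{\gamma+\delta^2d^2n/8}$, and so
\begin{equation}\label{eq:mgf}
\E_PF_\tau(\delta)\le\gamma+\delta^2d^2n/8\qquad\text{for all real }\delta .
\end{equation}

We now pass from the total sum to individual cells. Fix $\tau$. For a set $I$ of
pairs $(X,c)$, let $Z_I=\sum_{(X,c)\in I}1[X\ge c]$, and let $\psi_I$ be the
centered log moment generating function of $Z_I$ under $\nu_\tau$. Write $\psi$
when $I$ contains all pairs, so that
$\psi(\delta)+\psi(-\delta)=F_\tau(\delta)+F_\tau(-\delta)$. The measure
$\nu_\tau$ is log-supermodular. By the FKG inequality [Fortuin et al., 1971],
functions that are monotone in the same direction have non-negative covariance
under it. Thus $\psi_I+\psi_{I^c}\le\psi$, and both terms on the left are
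non-negative.

Let $I$ contain the pairs with $\mu_\tau(X\ge c)>\nu_\tau(X\ge c)$, and let
$\delta>0$. Apply the inequality $\E_\mu f\le\KL(\mu\|\nu)+\ln\E_\nu e^f$ to
$\delta Z_I$ and to $-\delta Z_{I^c}$, and add the results:
\[
\delta\sum_{X,c}\big|\mu_\tau(X\ge c)-\nu_\tau(X\ge c)\big|
\le2\,\KL(\mu_\tau\|\nu_\tau)+F_\tau(\delta)+F_\tau(-\delta).
\]
By \eqref{eq:kl} and \eqref{eq:mgf}, the expected sum is at most
$4\gamma/\delta+\delta d^2n/4$. The best $\delta$ gives $2d\sqrt{\gamma n}$,
which implies the bound.
\end{proof}

This proves case (a). It remains to prove the three negative statements.

\section{Nodes and Links}\label{sec:nodes}

A \emph{gadget} is a finite list of readings over formal cells, each with a
prescribed outcome. Some cells are its \emph{arguments}. The others are
auxiliary, and are always placed on fresh cells. A trial of the gadget
\emph{succeeds} if every outcome is as prescribed. The relation of the gadget is
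the set of argument values for which success is possible. To \emph{prepare} a
gadget, the policy tries it on a fixed number of disjoint sets of fresh cells,
and keeps the first success.

Preparation builds only objects of constant size. We join such objects by
measuring the difference of two hidden values without exposing either of them.

\begin{definition}
A \emph{node} over a finite abelian group $G$ has a finite set of \emph{data
states} and finitely many \emph{terminals}. These are functions from data states
to $G$ that together determine the data state. Each terminal $y$ has its own
\emph{masks} $r_1,\ldots,r_t\in G$. A \emph{state} consists of a data state and
values for all masks. The \emph{ports} are the functions $y$, $r_j$ and $y+r_j$
of the state, and $y$ is called a \emph{direct} port.
\end{definition}

To \emph{link} terminals $y$ and $y'$ of two nodes, the policy attempts, for
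$j=1,\ldots,t$, to \emph{certify} the value of $r_j-r'_j$ with a gadget. It stops
at the first success, and \emph{completes} the link by probing $y+r_j$ and
$y'+r'_j$. This gives $y-y'$. A failed attempt touches only masks that are never
used again. Each terminal takes part in at most one link.

For logical beliefs, each port is one cell, whose value $x\in B$ represents
$h(x)$. Here $h$ is given by part 2 or 3 of Theorem~\ref{thm:known}.

\begin{lemma}\label{lem:gadget}
Every non-empty relation $h^{-1}(R)$ provided by Theorem~\ref{thm:known} is the
relation of a gadget with distinct argument cells.
\end{lemma}

\begin{proof}
A definition becomes a gadget once its equalities are removed by merging
variables. For $R_c=\{(u,v):u-v=c\}$ with $c\ne0$, the two arguments cannot be
merged. Chaining the gadgets for $R_c$ and $R_{-c}$ gives one for $R_0$. For
general $R$, merge variables, and then attach a new cell to each argument
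position by the gadget for $R_0$.
\end{proof}

A node is prepared with the gadget for $h^{-1}(R)$, where $R$ is the set of port
vectors of its states. An attempt at certification picks $c\in G$ uniformly and
tries the gadget for $R_c$ on the two mask ports. Its probability of success is
at least a positive constant, whatever the values of those ports and whatever
$t$ is.

A \emph{mishap} is a failed preparation, or a link whose $t$ attempts all fail.
Given $\eta>0$, we choose $t$, and then the number of trials in a preparation,
so that each mishap has conditional probability at most $\eta$ given the earlier
ones. Any $j$ specified mishaps then occur together with probability at most
$\eta^j$. Each node receives a square of constant size for its preparation and
its links. Linking nodes in nearby squares thus requires a constant range.

We next describe the resulting beliefs. Fix a board and an execution made of
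preparations, attempts, and probes of ports. A port is \emph{frozen} if it was
probed or used in a failed attempt. A cell is \emph{spare} if it belongs to no
successful trial. For a set $U$ of prepared nodes, let $C(U)$ contain the spare
cells, the cells of the nodes in $U$, and the auxiliary cells of successful
attempts with both ends in $U$.

An assignment to $C(U)$ is \emph{admissible} if spare cells and frozen ports
have their true values, and the successful gadgets within $U$ are satisfied. A
choice of states on $U$ is \emph{admissible} if frozen ports have their true
values in $G$, and the certified differences within $U$ hold. An admissible
assignment satisfies every reading made for nodes and links within $U$, since
all cells of a failed trial keep their true values. In particular, it belongs to
$b_\tau$ when $U$ contains all prepared nodes.

\begin{lemma}\label{lem:extend}
Let $U'\subseteq U$, and let $s$ be an admissible choice of states on $U$. Every
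admissible assignment to $C(U')$ that represents $s$ on $U'$ extends to an
admissible assignment to $C(U)$ that represents $s$.
\end{lemma}

\begin{proof}
At each new node, give the frozen ports their true values, and give the other
ports any values that represent $s$. The relation of the node gadget is a full
preimage, so this extends to its auxiliary cells. For the same reason, it then
extends to the auxiliary cells of each new successful attempt.
\end{proof}

One way of producing admissible states will be used twice. If both terminals of
a completed link change by $\delta$, we \emph{adjust the masks} by subtracting
$\delta$ from both certified masks. The certified difference and the frozen
ports of the link then stay as they were.

\section{Incompleteness of Beam Tracking}

We now complete part 1 of Theorem~\ref{thm:logical}. The policy builds a
conservation law that is visible only globally. The argument for local
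consistency follows the twisted graphs of Cai et al.\ [1992].

\begin{proof}[Proof of Theorem~\ref{thm:logical}, part 1]
Take $G$ and $h$ from part 3 of Theorem~\ref{thm:known}. Place nodes on an
$M\times M$ grid, with $M=\Theta(N)$. A data state is a tuple
$(z,f_0,\ldots,f_4)$ over $G$ with
\begin{equation}\label{eq:flow}
f_0+f_1+f_2+f_3+f_4=0 .
\end{equation}
We view $f_1,\ldots,f_4$ as flows towards the four neighbors. The terminals are
$f_0$, $f_0-z$, four copies of $z$, the flows to the north and east, and the
negatives of the flows to the south and west. Each grid edge carries one link
for $z$ and one for the flow.

The policy prepares the nodes and runs the attempts between prepared neighbors,
without yet completing any link. A node is \emph{closed} if there is a mishap at
the node or at one of its four links to the south and west, and \emph{open}
otherwise. Any $j$ given nodes are all closed with probability at most
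$(5\eta)^j$.

Suppose that there are fewer than $M/2$ disjoint open left-right crossings. By
Menger's theorem and planar duality, some simple top-bottom path, with diagonal
steps allowed, contains fewer than $M/2$ open nodes. For small $\eta$, this has
probability at most $\sum_{j\ge M}M8^j2^j(5\eta)^{j/2}=o(1)$. So with probability
$1-o(1)$ we can fix at least $M/2$ disjoint open crossings in each direction.
They lie in one open component $H$, which has at least $M^2/2$ nodes.

The policy completes the links on the edges of $H$, and probes the other flow
terminals $\pm f_1,\ldots,\pm f_4$ of nodes in $H$. It probes $f_0-z$ at one node
of $H$, the root, and $f_0$ at all the others. Compare any board in $b_\tau$ with
the true board. The changes in the data states on $H$ satisfy:
\begin{quote}
$(*)$ $z$ changes everywhere by the same $\delta$; the two flows on an edge of
$H$ change by opposite amounts; the other flows do not change; and $f_0$ changes
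by $\delta$ at the root and by 0 elsewhere.
\end{quote}
Summing \eqref{eq:flow} over $H$ gives $\delta=0$. Thus $z$ is known at every
node of $H$.

Now fix $\delta\ne0$. A \emph{twist with sink} $w\in H$ is a change that
satisfies $(*)$ and preserves \eqref{eq:flow} at all nodes except $w$. With the
masks adjusted, it gives admissible states on any set $U$ that excludes $w$.
Twists exist for every sink, by routing $\delta$ along a path between $w$ and the
root. The sink can also be moved along any path in $H$, changing only the states
of the nodes on that path.

For $|U|<M/2$, at least one fixed crossing in each direction avoids $U$. All
those that do lie in one component $\beta(U)$ of $H-U$, and $U'\subseteq U$
implies $\beta(U)\subseteq\beta(U')$. Let $\mathcal{E}(U)$ be the set of
admissible assignments to $C(U)$ that represent a twist with sink in $\beta(U)$.
Restriction maps $\mathcal{E}(U)$ into $\mathcal{E}(U')$. It is also onto: move
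the sink into $\beta(U)$ along a path in $\beta(U')$, and apply
Lemma~\ref{lem:extend}. Taking $U'=\emptyset$ shows that these sets are
non-empty.

Let $2k+2<M/2$. For a set $S$ of at most $k$ cells, the least set $U_S$ with
$S\subseteq C(U_S)$ has at most $2k$ nodes. The table $\Pi_S\mathcal{E}(U_S)$
does not change when $U_S$ is enlarged to any set of fewer than $M/2$ nodes.
Hence these tables project onto one another. They also satisfy each reading
within $S$, as we see by adding the at most two nodes involved in that reading.
Level-$k$ beam tracking therefore deletes none of their rows. At a direct port
for $z$ in each node of $H$, it retains an impossible value that represents
$z+\delta$. Its error is at least $(1-o(1))M^2/(2n)$, which is bounded away from
zero.
\end{proof}

\section{Circuits on Random Boards}\label{sec:circuits}

The remaining bounds use nodes as the gates of a circuit. Mishaps occur at a
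constant rate, so the circuit must tolerate faults. We use recursive majority
voting, after von Neumann [1956] and Aharonov and Ben-Or [2008]. We give the
construction because we need two further properties. The result must appear on a
constant fraction of the board, and errors in the output must not disclose
intermediate values.

\subsection{Reliable Arrays}

An \emph{array} is a layered circuit whose wires lie on a line. Each layer
partitions the wires into intervals of length $w\le3$, and applies a gate
$g:\{0,1\}^w\to\{0,1\}^w$ to each. Given a set of \emph{bad} gates, a \emph{run}
assigns bits to the wire segments so that all other gates compute correctly. The
run is \emph{additive} with noise $\xi$ if each gate maps its input $y$ to
$g(y\oplus\xi)$, where $\xi$ depends on the gate and is zero unless the gate is
bad.

A gate is \emph{neutral} if it fixes both constant vectors and commutes with
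complementation. Identities, swaps, copies $(x,y)\mapsto(x,x)$, and
$(x,y,z)\mapsto(\mathrm{maj}(x,y,z),y,z)$ are neutral. They suffice to compute
the majority of 13 bits, since ternary majority generates all monotone self-dual
functions.

We replace each wire by a \emph{bundle} of $K$ wires, where $K$ is a large
constant. The first 13 wires are \emph{principal}, and the bundle \emph{encodes}
a bit if at least 10 principal wires carry it. A \emph{stage} for $g$ acts on $w$
bundles as follows. It copies the principal inputs to 13 separate subcircuits.
Subcircuit $i$ takes the majority of each bundle, applies $g$, and delivers the
results to the $i$-th principal wires. All other wires are then overwritten with
the last principal wire of their bundle, and a layer of one-wire identities ends
the stage. The initial contents of non-principal wires are ignored.

The circuit $\hat g$ is a stage for the identity followed by a stage for $g$. It
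uses only $g$ and neutral gates. We pad the stages so that all these circuits
have the same depth $T$. Each has at most $C=3KT$ gates.

A level-0 \emph{block} is a gate, and a level-0 bundle is a wire, which encodes
its value. A level-$(j+1)$ block for $g$ is $\hat g$ with each gate replaced by
its level-$j$ block. A level-$(j+1)$ bundle consists of $K$ level-$j$ bundles,
and encodes a bit if at least 10 of the first 13 do. A gate is \emph{good} if it
is not bad. A larger block is good if at most one of its immediate sub-blocks is
bad, and is bad otherwise.

\begin{lemma}\label{lem:block}
In any run, a good block for $g$ has a \emph{decoded input} $v\in\{0,1\}^w$ such
that:
\begin{enumerate}
\item[(i)] if its $i$-th input bundle encodes a bit, that bit is $v_i$;
\item[(ii)] its output bundles encode $g(v)$;
\item[(iii)] two additive runs of the block with the same bad gates, noise and
decoded input agree on every output wire.
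\end{enumerate}
\end{lemma}

\begin{proof}
At level 0, let $v$ be the input. Consider next a run of $\hat g$ with at most
one bad gate. That gate corrupts at most three values. Each of them is ignored,
or derives from a single principal input position, or belongs to a single
subcircuit. So at least 10 subcircuits of its stage are not hit. These see at
most $3+3$ wrong positions in any bundle that encoded a bit, and so find the
correct majority.

If the first stage has no bad gate, let $v$ be the majorities of its inputs.
Otherwise, let $v$ be the majorities of the inputs to the second stage. In both
cases (i) and (ii) hold. Moreover, $v$ determines all the values that enter the
last layer of the faultless stage just selected.

For a good block of level $j+1$, label each wire segment of $\hat g$ as follows.
If it enters a good sub-block, use the decoded input of that sub-block.
Otherwise, use the bit that it encodes, or 0 if it encodes none. By induction,
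every segment that encodes a bit is labeled with that bit, and the labels form a
run of $\hat g$ with at most one bad gate. This defines $v$ and gives (i). The
labels remain such a run, with the same $v$, when output segments that encode
nothing are relabeled arbitrarily. This gives (ii). For (iii), the sub-blocks in
the last layer of the selected stage are good and have the same decoded inputs in
both runs. By induction they have the same outputs, and all later wires agree.
\end{proof}

A \emph{program} is an array, and we implement it by replacing each gate with its
level-$J$ block. A gate of the implementation is \emph{clean} if, for each
$j=1,\ldots,J$, neither the level-$j$ block containing it nor any of the at most
three level-$j$ blocks feeding that block has a bad immediate sub-block. A random
bad set is \emph{$\zeta$-sparse} if it contains any $i$ given gates with
probability at most $\zeta^i$.

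\begin{lemma}\label{lem:clean}
If the bad set is $\zeta$-sparse and $C^2\zeta\le1/2$, a level-$j$ block is bad
with probability at most $(C^2\zeta)^{2^j}$, and a gate is unclean with
probability at most $8C^3\zeta$. In any run, if a level-$J$ block for a one-wire
identity, outside the first layer of the program, has an input that encodes
$\sigma$, then all outputs of its clean gates equal $\sigma$.
\end{lemma}

\begin{proof}
A bad block has two bad sub-blocks. Descending gives $2^j$ bad gates, which can
be chosen in at most $C^{2(2^j-1)}$ ways. This proves the first bound. The second
follows from $4C\sum_{j\ge0}(C^2\zeta)^{2^j}\le8C^3\zeta$.

For the last claim, descend through the blocks that contain a clean gate. Suppose
that the one at level $j$ implements a neutral gate, and that all its inputs
encode $\sigma$. The blocks feeding it have no bad sub-block. So all $K$ parts of
each input bundle encode one common bit, which must be $\sigma$. Its own
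sub-blocks are good and implement neutral gates. Hence every level-$(j-1)$ bundle
between them, and at their outputs, encodes $\sigma$.
\end{proof}

\subsection{Layout and Policy}

Let $M$ be a small constant multiple of $N$, rounded down, and let
$J=\lceil\log_2\log_2N\rceil+2$. Then $K^J$ and $T^J$ are polylogarithmic in $N$.
Our programs have $W=\lceil\sqrt M\rceil$ wires and $\lfloor M^2/(VT^J)\rfloor$
layers, where $V=WK^J\le M$.

The implementation is a long strip of width $V$, which we fold (compare Aleliunas
and Rosenberg [1982]). Wire $i$ in layer $s=jM+r$, with $0\le r<M$, goes to
column $i+\lfloor sV/M\rfloor$. It goes to row $r$ if $j$ is even, and to row
$M-1-r$ otherwise. The image lies in a $2M\times M$ rectangle, each point is used
at most twice, and neighbors remain within distance 1. So each gate can have a
private square of constant size, at constant distance from its predecessors.

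The first layer of a program consists of one-wire identities, whose outputs we
call the \emph{seed}. The first half of the layers computes a bit $\sigma$ from
the seed and copies it to at least half of the wires. The second half consists of
one-wire identities. Any circuit of size $m$ can be placed in the first half,
using swaps, when $N$ is a large enough polynomial in $m$. The \emph{display} $A$
is the set of gates that implement the second-half identities carrying $\sigma$.
For large $N$, we have $|A|\ge M^2/20=\Omega(n)$.

Each gate $g$ of the implementation becomes a node over $\mathbb{Z}_2$. Its data
state is $a\in\{0,1\}^w$. Its terminals are the inputs $a_i$, and the candidate
outputs $g_i(a\oplus d)$ for all $d\in\{0,1\}^w$. The policy prepares all nodes
and then proceeds layer by layer. It links each $a_i$ to the selected output
$y_i$ of the preceding node on that wire, and lets $d_i$ be the measured value of
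$a_i\oplus y_i$. It sets $d_i=0$ when there is no measurement, as in the first
layer. It then \emph{selects} the outputs $g(a\oplus d)$, which equal $g(y)$ when
all measurements are correct. Unprepared nodes are given fictitious data states.

Declare a gate bad if there is a mishap at its node, at a preceding node, or on
an incoming link. At most seven mishaps concern a gate, and each concerns at most
four gates. The bad set is therefore $7\eta^{1/4}$-sparse. For small $\eta$,
Lemma~\ref{lem:clean} shows that all level-$J$ blocks are good with probability
$1-O(N^{-2})$. It also shows that the expected fraction of unclean display gates
is as small a constant as we wish.

\subsection{Logical Beliefs}

\begin{proof}[Proof of Theorem~\ref{thm:logical}, part 2]
Take $h$ from part 2 of Theorem~\ref{thm:known}. Given a Boolean formula
$\varphi$, let $\sigma$ be its value on the seed. Draw a board, simulate the
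policy, and suppose that all level-$J$ blocks are good.

Every board in $b_\tau$ gives states to the prepared nodes and respects the
measured differences. It therefore defines a run with the same bad set.
Conversely, every input to the first layer arises from a board in $b_\tau$. To
see this, choose the data states layer by layer, with $a_i=y_i\oplus d_i$ on
completed links. Then adjust the masks and apply Lemma~\ref{lem:extend}.

Consider the direct port of the first selected output of a clean display gate. If
$\varphi$ is unsatisfiable, Lemmas~\ref{lem:block} and \ref{lem:clean} show that
it represents 0 on every board in $b_\tau$. If $\varphi$ is satisfiable, give the
first layer constant bundles that carry a satisfying assignment. The port then
represents 1 on the resulting board. So a value in $h^{-1}(1)$ is possible at
this port exactly when $\varphi$ is satisfiable.

Run the tracker, and take the majority answer over the prepared display gates. If
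$\eta$ and then the error $\epsilon$ are small enough, Markov's inequality shows
that with probability at least $3/4$, fewer than half of the display gates are
unclean or wrongly tracked. This decides satisfiability in randomized polynomial
time.
\end{proof}

\section{Probabilistic Beliefs}

For Theorem~\ref{thm:prob}, keeping several boards possible is not enough. The
execution must also reveal nothing statistical about the data. We obtain this
from an exact symmetry. Throughout this section, $\Gamma$ is Boolean, noiseless,
and outside cases (a)--(c).

\subsection{Symmetric Nodes}

A gadget \emph{realizes} a relation if its probability of success, given the
arguments, is a positive constant on the relation and zero elsewhere. The next
lemma adapts substitutions of Creignou et al.\ [2001] and Dyer et al.\ [2010] to
an arbitrary prior.

\begin{lemma}\label{lem:boolean}
Either $\Gamma$ realizes NAND or OR, or else $p\ne1/2$ and $\Gamma$ realizes both
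$x\ne y$ and $x\oplus y\oplus z=1$.
\end{lemma}

\begin{proof}
Constants are obtained by probing auxiliary cells. Some relation contains tuples
$u$ and $v$ but not both $u\wedge v$ and $u\vee v$. Fill its $i$-th position with
$0$, $1$, $x$ or $y$, according as $u_iv_i$ is $00$, $11$, $10$ or $01$. This
realizes NAND, OR or $\ne$, and we may assume the last. An auxiliary cell can now
be \emph{balanced} by tying a fresh partner to it with $\ne$. The pair has prior
probability $p(1-p)$ for either value. In particular, arguments can be negated at
the cost of a constant factor.

Given tuples $u,v,w$ in a relation, substitute constants and literals in $x,y,z$
so that $100$, $010$ and $001$ produce $u$, $v$ and $w$. Then $111$ produces
$u\oplus v\oplus w$, and $000$ produces their majority. Let $R$ be the ternary
relation realized in this way.

If some relation is not affine, we can arrange that $111\notin R$. Suppose
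$000\in R$. If a tuple of weight two is missing, say $011$, then fixing $x=0$
gives NAND. If none is missing, fixing $x=1$ does. Suppose $000\notin R$. If a
tuple of weight two is present, say $011$, then fixing $x=0$ gives OR. Otherwise
$R$ says that exactly one bit is 1, and making $z$ a balanced auxiliary cell
gives NAND.

If all relations are affine, then $p\ne1/2$ and we can arrange that
$000\notin R$. The only proper affine relation containing $100$, $010$ and $001$
is $x\oplus y\oplus z=1$.
\end{proof}

By exchanging the two values, we may treat OR as NAND. This leaves a \emph{NAND
case} and a \emph{parity case}.

A port now consists of two \emph{rails}, numbered 0 and 1, with $q$ cells each. A
set of cells is \emph{on} if it contains a 1. A \emph{port law} gives the
distribution of the rails for each bit $c$. It is \emph{symmetric} if exchanging
the rails has the same effect as flipping $c$. In the \emph{standard} law, rail
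$1-c$ is off. In the NAND case, rail $c$ is drawn from the prior. In the parity
case, $q=1$ and rail $c$ is on. A standard port is \emph{blank}, with both rails
off, with probability $\theta=(1-p)^q$ or $\theta=0$ respectively.

\begin{lemma}\label{lem:symmetric}
For every gate node and $\eta>0$, and every $q$ in the NAND case, there is a
gadget whose ports, given success, can be generated as follows. Draw a uniform
state $s$ and an independent \emph{condition} $e$. Draw the ports independently,
each port $\phi$ by applying to $\phi(s)$ a symmetric law that depends only on
$e$ and $\phi$. With probability at least $1-\eta$, the condition is
\emph{normal}, which means that all these laws are standard.
\end{lemma}

\begin{proof}
In the NAND case, create a \emph{unit} of $q'$ cells for each state. Impose NAND
between any two cells of different units. For all $s$ and $\phi$, impose it also
between the cells of unit $s$ and those of rail $1-\phi(s)$ of port $\phi$. Given
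success, the units and ports follow the prior conditioned on these constraints.
At most one unit is on, and all units are equally likely to be on. If unit $s$ is
on, the ports are independent and standard. If no unit is on, the ports follow
the prior, which is a symmetric law, and we draw a fictitious uniform $s$. With
$P$ ports, the odds of this event against a given unit being on are
\[
\frac{(1-p)^{q'}}{\big(1-(1-p)^{q'}\big)(1-p)^{qP}}\,,
\]
and they tend to zero as $q'$ grows.

In the parity case, start with a pair of rails, tied by $\ne$, for each input,
mask and candidate output. These represent independent uniform bits. Tie the
remaining ports to the appropriate sums of these bits. With balanced auxiliary
cells, a fresh cell can be tied to any parity $\chi$ of the bits, or to its
complement. Leaving that last cell unbalanced multiplies the weight by a constant
times $\lambda^{\pm\chi}$, where $\lambda=p/(1-p)\ne1$.

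Let $c$ be the bit standing for $g_i(a\oplus d)$. By Fourier expansion,
$2^w\cdot1[c\ne g_i(a\oplus d)]$ is a constant plus an integer combination of
$0/1$-valued parities of $(a,c)$. We can therefore penalize
$c\ne g_i(a\oplus d)$ by an arbitrarily large factor, without changing any other
relative weight. Do this for every candidate output, and let $e$ be the vector of
errors $c\oplus g_i(a\oplus d)$. The inputs and masks are uniform and independent
of $e$, and $e=0$ with probability at least $1-\eta$. An error flips the bit shown
by the corresponding ports, which is a symmetric law.
\end{proof}

An attempt now certifies $r_j=r'_j$. It imposes NAND, or $\ne$ in the parity
case, between the cells of oppositely numbered rails of the two mask ports. It
succeeds with a constant probability $\kappa$ if no two such rails are both on,
and fails otherwise. A probed port is read as 1 if its rail 1 is on, and as 0
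otherwise.

Between normal nodes, an attempt succeeds with probability at least $\kappa/2$.
It succeeds with unequal masks with probability at most $\theta\kappa$. A link
thus gives no measurement, or a wrong one, with probability at most
$(1-\kappa/2)^t+4\theta$. We choose $q$, and then $t$, to make this at most
$\eta$, and only then choose the node gadgets. The mishap at a node now includes
an abnormal condition. The mishap at a link is a missing or wrong measurement
between normal nodes.

Give unprepared nodes uniform fictitious states. On each wire, let
$d_i^*=y_i\oplus a_i$ be the true difference. Let $\omega$ consist of the records
of all preparations and links, the conditions, and the true differences.

\begin{lemma}\label{lem:hide}
The input to the first layer is uniform and independent of $\omega$. The selected
outputs form an additive run whose noise and bad set are functions of $\omega$.
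The bad set is $7\eta^{1/4}$-sparse.
\end{lemma}

\begin{proof}
The successful trial of a preparation always has the same record, and failed
trials use other cells. We may therefore draw the preparation records and
conditions first, and draw states and ports by Lemma~\ref{lem:symmetric} as they
are needed.

When a node is reached, its data state $a$ is uniform and independent of
everything drawn so far. Hence so is $d^*$. Consider one of its incoming links,
between terminals with values $y$ and $a_i$. Failed attempts depend only on
masks that are used nowhere else. For the successful attempt, flip $y$, $a_i$ and
the two masks, and exchange the rails of both mask ports. This preserves
probabilities, the event of success, and the laws of the two probed ports. The law
of the record thus depends on $(y,a_i)$ only through $d_i^*$.

It follows that $\omega$ can be drawn without looking at the input. The selected
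output is $g(a\oplus d)=g(y\oplus\xi)$ with $\xi=d\oplus d^*$, and we set $\xi=0$
in the first layer. Each link uses new masks and ports, so each mishap has
conditional probability at most $\eta$. Sparsity follows as in
Section~\ref{sec:circuits}.
\end{proof}

\subsection{Hardness}

If one-way functions exist, there is a polynomial-time generator
$\mathit{Gen}:\{0,1\}^m\to\{0,1\}^{2m}$ whose output on a uniform input no
randomized polynomial-time test distinguishes from a uniform string with
non-negligible advantage [H{\aa}stad et al., 1999].

\begin{proof}[Proof of Theorem~\ref{thm:prob}, negative part]
The seed contains a bit $\sigma$ and strings $u\in\{0,1\}^m$ and
$v\in\{0,1\}^{2m}$. The program sets $z=\mathit{Gen}(u)$ if $\sigma=0$, and $z=v$
otherwise. It displays $\sigma$, and carries $z$ on $2m$ other wires. We take $N$
polynomial in $m$. After making the links, the policy probes the direct ports of
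the selected outputs in the last layer of the bundles for $z$.

Fix $\omega$ such that all level-$J$ blocks are good. Each first-layer block
contains only neutral gates. Complementing its input therefore complements the
bit encoded by its output. By Lemma~\ref{lem:hide}, the seed is uniform given
$\omega$. For the other values of $\omega$, which have probability $o(1)$, let the
seed be fresh uniform bits.

\emph{The execution almost determines $\sigma$.} Declare a last-layer gate bad
also when its probed port is blank. The enlarged bad set is
$8\eta^{1/4}$-sparse. The values read, with 0 at unprepared nodes, are the
outputs of a run with this bad set. So for small $\eta$ they encode $z$ with
probability $1-o(1)$. Except with probability $2^{-m}$, we have $\sigma=0$ exactly
when $z$ is in the range of $\mathit{Gen}$. Thus some function of $\tau$ equals
$\sigma$ with probability $1-o(1)$.

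\emph{Accurate marginals predict $\sigma$.} At each prepared display gate, take
the direct port of the first selected output, and subtract the first cell of rail
0 from the first cell of rail 1. Let $Z$ be the sum of these differences. The
cells involved are determined by $\tau$, and are not read after preparation. By
Lemmas~\ref{lem:clean} and \ref{lem:symmetric}, when all level-$J$ blocks are
good, a clean gate contributes at least $p$ to the conditional mean of
$(2\sigma-1)Z$. Any other gate contributes at least $-1$. For small $\eta$ and
large $N$, then, $\E[(2\sigma-1)Z]\ge p|A|/2$.

Let $\hat Z$ be the same sum formed from the estimates of a tracker with error at
most $\epsilon$. Then $\E|\hat Z-\E[Z\,|\,\tau]|\le\epsilon n$. Since $\sigma$
agrees with a function of $\tau$ with probability $1-o(1)$,
\begin{equation}\label{eq:adv}
\E[(2\sigma-1)\hat Z]\ \ge\ p|A|/2-\epsilon n-o(n)\ \ge\ p|A|/4
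\end{equation}
for a small enough constant $\epsilon$.

\emph{The execution can be simulated from $z$ alone.} Draw $\omega$, which takes
polynomial time up to negligible sampling error. Feed constant bundles carrying
$z$ to the last level-$J$ blocks on the wires for $z$, and evaluate them with the
noise given by $\omega$. When all level-$J$ blocks are good, parts (i) and (iii)
of Lemma~\ref{lem:block} show that the outputs are exactly those of any real run
with the same $\omega$ and $z$. Finally, draw the probed ports from their laws.
The joint law of $\sigma$ and the simulated execution is within total variation
distance $o(1)$ of the real one.

Given a challenge $z$, simulate an execution, run the tracker, and output 1 with
probability $(1+\hat Z/|A|)/2$. By \eqref{eq:adv}, the output equals $\sigma$ with
probability at least $1/2+p/8-o(1)$. A polynomial-time tracker would therefore
break the generator.
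\end{proof}

\section{Examples}

Table~\ref{table:examples} applies the theorems to four Boolean sensors, each
taken together with the probe. The comparison sensor is attractive. The Wumpus
sensor has relations closed under $\vee$, and so has bounded width, but it lies
outside cases (a)--(c). The parity sensor is Taylor and does not have bounded
width. The Minesweeper sensor defines the relation ``exactly one of three'', and
so is not Taylor.

\begin{table}[ht]
\centering
\small
\begin{tabular}{llll}
\toprule
sensor & fixed-level beam tracking & logical tracking & probabilities\\
\midrule
is $X\le Y$? & exact & polynomial & approximable\\
any pit among 4 cells? & exact & polynomial & hard\\
parity of 3 cells & constant error & polynomial & hard unless $p=1/2$\\
number of mines among 8 cells & constant error & hard & hard\\
\bottomrule
\end{tabular}
\caption{Four sensors. ``Hard'' means not approximable, assuming
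$\mathrm{NP}\not\subseteq\mathrm{BPP}$ for logical tracking and one-way functions
for probabilities.}
\label{table:examples}
\end{table}

The negative entries concern sensors that may be applied to freely chosen cells,
within a range that depends on $\Gamma$ and $\pi$. They do not show that the
standard games, with fixed neighborhoods and greedy play, are hard on average.
They show that a guarantee for those games must use something beyond the sensor
type, the causal width, the locality of sensing and the randomness of the board.

\section{Summary}

We have classified approximate belief tracking on random grids with static
variables, a probe, and adaptive sensing of constant range. For logical beliefs
over any finite domain, a fixed level of beam tracking has a guarantee exactly
for the languages of bounded width. Polynomial-time trackers have one exactly for
the Taylor languages, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. In both cases,
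arbitrarily small error is attainable only when zero error is. For probabilities
with noiseless Boolean sensors, and assuming one-way functions, there are two
classes that can be tracked exactly and one further class that can be
approximated, for which decoupled beams suffice. Probabilities for general noisy
sensors and larger domains, and particular policies such as greedy play, are not
classified here.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

D. Aharonov and M. Ben-Or. Fault-tolerant quantum computation with constant error
rate. \emph{SIAM J. Computing}, 38, 2008.

R. Aleliunas and A. Rosenberg. On embedding rectangular grids in square grids.
\emph{IEEE Trans. Computers}, 31, 1982.

B. Applebaum, Y. Ishai, and E. Kushilevitz. Cryptography by cellular automata or
how fast can complexity emerge in nature? In \emph{Proc. ICS}, 2010.

K. Baker and A. Pixley. Polynomial interpolation and the Chinese remainder theorem
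for algebraic systems. \emph{Math. Zeitschrift}, 143, 1975.

L. Barto and M. Kozik. Constraint satisfaction problems solvable by local
consistency methods. \emph{J. ACM}, 61, 2014.

D. Beaver. Efficient multiparty protocols using circuit randomization. In
\emph{Proc. CRYPTO}, 1991.

B. Bonet and H. Geffner. Causal belief decomposition for planning with sensing:
Completeness results and practical approximation. In \emph{Proc. IJCAI}, 2013.
arXiv:1909.13778.

B. Bonet and H. Geffner. Belief tracking for planning with sensing: Width,
complexity and approximations. \emph{JAIR}, 50:923--970, 2014.

B. Bonet and H. Geffner. Factored probabilistic belief tracking. In
\emph{Proc. IJCAI}, 2016. arXiv:1909.13779.

X. Boyen and D. Koller. Tractable inference for complex stochastic processes. In
\emph{Proc. UAI}, 1998.

A. Bulatov. A dichotomy theorem for nonuniform CSPs. In \emph{Proc. FOCS}, 2017.

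A. Bulatov and P. Jeavons. Algebraic structures in combinatorial problems.
Technical Report MATH-AL-4-2001, TU Dresden, 2001.

J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of
variables for graph identification. \emph{Combinatorica}, 12, 1992.

N. Creignou, S. Khanna, and M. Sudan. \emph{Complexity Classifications of Boolean
Constraint Satisfaction Problems}. SIAM, 2001.

R. Dempsey and C. Guinn. A phase transition in Minesweeper. arXiv:2008.04116, 2020.

M. Dyer, L. A. Goldberg, and M. Jerrum. An approximation trichotomy for Boolean
\#CSP. \emph{JCSS}, 76, 2010.

A. El Alaoui and A. Montanari. On the computational tractability of statistical
estimation on amenable graphs. arXiv:1904.03313, 2019.

C. Fortuin, P. Kasteleyn, and J. Ginibre. Correlation inequalities on some
partially ordered sets. \emph{Comm. Math. Phys.}, 22, 1971.

D. Geiger. Closed systems of functions and predicates. \emph{Pacific J. Math.},
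27, 1968.

O. Goldreich. Candidate one-way functions based on expander graphs. ECCC
TR00-090, 2000.

D. Gottesman and I. Chuang. Demonstrating the viability of universal quantum
computation using teleportation and single-qubit operations. \emph{Nature}, 402,
1999.

J. H{\aa}stad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator
from any one-way function. \emph{SIAM J. Computing}, 28, 1999.

R. Kaye. Minesweeper is NP-complete. \emph{Math. Intelligencer}, 22, 2000.

K. Kieling, T. Rudolph, and J. Eisert. Percolation, renormalization, and quantum
computing with nondeterministic gates. \emph{Phys. Rev. Lett.}, 99, 2007.

E. Knill, R. Laflamme, and G. Milburn. A scheme for efficient quantum computation
with linear optics. \emph{Nature}, 409, 2001.

B. Louf. Phase transition for Minesweeper. arXiv:2506.01634, 2025.

M. Mar\'oti and R. McKenzie. Existence theorems for weakly symmetric operations.
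\emph{Algebra Universalis}, 59, 2008.

A. Scott, U. Stege, and I. van Rooij. Minesweeper may not be NP-complete but is
hard nonetheless. \emph{Math. Intelligencer}, 33, 2011.

\'A. Szendrei. A survey on strictly simple algebras and minimal varieties. In
\emph{Universal Algebra and Quasigroup Theory}. Heldermann, 1992.

M. Valeriote. A subalgebra intersection property for congruence distributive
varieties. \emph{Canadian J. Math.}, 61, 2009.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from
unreliable components. In \emph{Automata Studies}. Princeton, 1956.

D. Zhuk. A proof of the CSP dichotomy conjecture. \emph{J. ACM}, 67, 2020.

\endgroup
\end{document}
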